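# A SHORT PROOF FOR THE PACKING PROBLEM WITH WEAKER BLOCK SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the general packing problem with $M$ nonnegative convex constraints and positive optimum, given a block solver $ABS(p,t,c)$ of ratio $c(1+t)$. In [Zhang, TCS 2004] it was shown that certain tolerances $t>\varepsilon/6$ suffice for a $c(1+\varepsilon)$-approximate primal solution, and certain tolerances $t>\varepsilon/10$ for a primal and a dual solution. We give a short, self-contained proof of a stronger statement. For all $0\le t<\varepsilon\le1$ and $c\ge1$, both problems are solved with $\lceil 25M/(\varepsilon-t)^2\rceil$ calls to the block solver. For each of Zhang's tolerances this is $O(M\varepsilon^{-2})$, with no logarithmic factor and no dependence on $c$. The algorithm is a single loop without scaling phases, stopping rules or root finding. Its prices come from the upper barrier of Batson, Spielman and Srivastava, and its analysis consists of one elementary inequality and a summation.

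## 1. Introduction

Let $B\subseteq\mathbb R^N$ be a nonempty convex set and let $f:B\to\mathbb R_+^M$ have convex components $f_1,\dots,f_M$. The *packing problem*, also called *convex min-max resource sharing*, asks for

$$(P)\qquad \lambda^*=\inf_{x\in B}\lambda(x),\qquad\text{where }\lambda(x)=\max_{1\le m\le M}f_m(x).$$

As usual, $\lambda^*>0$ is assumed throughout. We write $e$ for the all-ones vector and $P=\{p\in\mathbb R_+^M\mid e^Tp=1\}$ for the set of price vectors. The dual value of $p\in P$ is $\Lambda(p)=\inf_{y\in B}p^Tf(y)$. Since $p^Tf(y)\le\lambda(y)$ for every $y\in B$, we have

$$\Lambda(p)\le\lambda^*\le\lambda(x)\qquad\text{for all }p\in P,\ x\in B. \tag{1}$$

Access to $B$ is through an *approximate block solver* $ABS(p,t,c)$ with tolerance $t\ge0$ and ratio $c\ge1$. On input $p\in P$ it returns some $\hat x\in B$ with $p^Tf(\hat x)\le c(1+t)\Lambda(p)$. For an accuracy $\varepsilon\in(0,1]$ the two tasks are

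$$(P_{\varepsilon,c})\qquad\text{find }x\in B\text{ with }\lambda(x)\le c(1+\varepsilon)\lambda^*,$$

$$(D_{\varepsilon,c})\qquad\text{find }p\in P\text{ with }\Lambda(p)\ge(1-\varepsilon)\lambda^*/c.$$

For $c=1$ they are denoted $(P_\varepsilon)$ and $(D_\varepsilon)$. The cost of an algorithm is measured by its number of *coordination steps*, each of which calls the block solver once.

The case $c=1$ was solved in $O(M(\ln M+\varepsilon^{-2}\ln\varepsilon^{-1}))$ steps by Grigoriadis and Khachiyan [7] and by Villavicencio and Grigoriadis [12], using logarithmic potentials. Jansen and Zhang [8] reached this bound for $(P_{\varepsilon,c})$ with arbitrary $c$ and $t=\varepsilon/6$. They also obtained $O(M(\ln M+\varepsilon^{-2}))$ when $\ln c=O(\varepsilon)$.

Zhang [14] asked whether a larger tolerance is enough, and answered with four algorithms. The tolerances involve numbers $\varepsilon_1,\dots,\varepsilon_4>\varepsilon$, which are recalled in Section 4.

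| Theorems of [14] | Problems | $t$ | Coordination steps |
|---|---|---|---|
| 6, 8 | primal and dual | $\varepsilon_1/10$ | $O(Mc^2(\ln M+\varepsilon^{-4}\ln c+\varepsilon^{-3}\ln\varepsilon^{-1}))$ |
| 10, 12 | primal and dual | $\varepsilon_2/10$ | $O(Mc^2(\ln M+\varepsilon^{-3}\ln c+\varepsilon^{-2}\ln\varepsilon^{-1}))$ |
| 14, 16 | primal | $\varepsilon_3/6$ | $O(M(\ln M+\varepsilon^{-4}\ln\varepsilon^{-1}))$ |
| 18, 19 | primal | $\varepsilon_4/6$ | $O(M(\ln M+\varepsilon^{-2}\ln\varepsilon^{-1}))$ |

The analyses in [8, 14] have many parts. The potential is defined through the root of a nonlinear equation, which must be estimated and computed numerically. An initial solution is then improved in scaling phases, and the decrease of the potential is bounded per step and compared with its range per phase. Independence of $c$ requires a second stopping rule. The last two rows of the table can also be derived from [8] by absorbing the factor $1+t$ into $c$, but that derivation relies on the same machinery.

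**Related results:** Exponential weights give bounds that depend on the width of the instance in the work of Plotkin, Shmoys and Tardos [11] and Young [13]. Kolmogorov [9] recently gave such bounds for mixed block constraints. Garg and Könemann [6] avoided the width by varying the step length, and need $O(M\varepsilon^{-2}\ln M)$ steps for linear packing. This approach was developed for resource sharing with many blocks by Müller, Radke and Vygen [10] and by Blankenburg [3]. The basic argument with exponential weights is short, but its bound contains the product $\varepsilon^{-2}\ln M$. It therefore does not give the last row of the table, for example when $\varepsilon=1/\ln M$. Linear programs accessed by matrix-vector products [5] form a different oracle model.

Our tool comes from spectral sparsification. The potential and the form of the prices in Section 2 are those of the upper barrier of Batson, Spielman and Srivastava [2, Lemmas 3.3 and 3.5]. De Carli Silva, Harvey and Sato [4, Lemma 19] extended that barrier to updates of arbitrary rank. Our Lemma 2 is a slight variant of the diagonal case of their lemma, and we prove it directly. Allen-Zhu, Liao and Orecchia [1] interpreted the method as regret minimization and also treated its upper side separately.

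**Our contribution:** We observe that the linear functional by which [2] selects an update can be passed to the block solver as a price vector. For all $0\le t<\varepsilon\le1$ and $c\ge1$, the resulting algorithm $\mathcal S$ solves both $(P_{\varepsilon,c})$ and $(D_{\varepsilon,c})$ in

$$\lceil 25M/(\varepsilon-t)^2\rceil$$

coordination steps (Theorem 4). All four tolerances above are at most $\varepsilon/2$. Hence one algorithm gives every row of the table with $O(M\varepsilon^{-2})$ steps, and supplies the dual solution missing from the last two rows. We have not found this bound for the packing problem in the literature.

The proof is contained in Sections 2 and 3.1 and uses no outside result. It needs no initial solution, no phases and no estimate of the progress per step, because the number of steps is fixed in advance. It involves neither logarithms nor calculus, and it uses only the weak duality (1).

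**Applications:** If the block solver is an approximation scheme with running time such as $n^{O(1/t)}$, one may run it with $t=0.99\varepsilon$ and still make only $O(M\varepsilon^{-2})$ calls. If it has a fixed ratio $c$, as for the Steiner tree problem in multicast congestion [8], one takes $t=0$.

Section 2 introduces the potential and the prices. Section 3 states and analyzes algorithm $\mathcal S$, and Section 4 checks the tolerances of [14]. Section 5 concludes.

## 2. Barrier potential function

The algorithm accumulates load on the $M$ constraints under a common ceiling, which rises by one unit in each step. Its state is the vector $s>0$ of *slacks*, the distances from the loads to the ceiling. The potential is

$$\phi(s)=\sum_{m=1}^M\frac1{s_m}.$$

The unnormalized price vector $q=q(s)>0$ is given by

$$w_m=\frac1{s_m+1},\qquad D=\sum_{m=1}^Mw_m^2,\qquad q_m=w_m+\frac{w_m^2}{D}. \tag{2}$$

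**LEMMA 1** *For every $s>0$ we have $e^Tq(s)\le1+\phi(s)$.*

*Proof.* By (2), $e^Tq=\sum_mw_m+1$, and $w_m<1/s_m$. ∎

The next lemma says that raising the ceiling by one pays for any new load of total price at most one.

**LEMMA 2** *Let $s>0$, and let $b\in\mathbb R_+^M$ satisfy $q(s)^Tb\le1$. Then $s'=s+e-b$ satisfies $s'>0$ and $\phi(s')\le\phi(s)$.*

*Proof.* We have $s'_m=1/w_m-b_m$ and $q_mb_m\le1$, so

$$q_ms'_m\ \ge\ \frac{q_m}{w_m}-1\ =\ \frac{w_m}{D}\ >\ 0.$$

Thus $s'_m>0$ and $w_m/s'_m\le Dq_m$. It follows that

$$\frac1{s'_m}\ =\ w_m+\frac{w_mb_m}{s'_m}\ \le\ w_m+Dq_mb_m.$$

Summing over $m$ and using $q^Tb\le1$, we get

$$\phi(s')\ \le\ \sum_mw_m+D\ =\ \sum_m(w_m+w_m^2)\ \le\ \sum_m\frac{w_m}{1-w_m}\ =\ \phi(s).\qquad∎$$

## 3. Approximation algorithm $\mathcal S$

The algorithm has one parameter $\delta>0$. In each step it calls the block solver at the current prices and scales the load of the answer to total price one. It returns the weighted average of all answers, together with the price vector whose answer was most expensive.

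**Algorithm** $\mathcal S(f,B,\delta,t,c)$:

> **initialize:** $s:=(M/\delta)e$, $K:=\lceil M/\delta^2\rceil$;
>
> **for** $k:=1$ **to** $K$ **do** {*coordination step*}
>
> > compute $q^k:=q(s)$ from (2) and $p^k:=q^k/(e^Tq^k)$;
> >
> > $x^k:=ABS(p^k,t,c)$;
> >
> > $\tau_k:=1/\big((q^k)^Tf(x^k)\big)$;
> >
> > $s:=s+e-\tau_kf(x^k)$;
>
> **end**
>
> **return** $x:=\sum_k\tau_kx^k\big/\sum_k\tau_k$ and a vector $p:=p^k$ for which $(p^k)^Tf(x^k)$ is largest.

Note that $f(x^k)\ne0$, because $\lambda(x^k)\ge\lambda^*>0$. So the step length $\tau_k$ is well defined and positive whenever $s>0$.

### 3.1 Analysis of algorithm $\mathcal S$

We first bound the duality gap of the output, and then choose $\delta$ to obtain the number of steps.

**THEOREM 3** *For all $\delta>0$, $t\ge0$ and $c\ge1$, algorithm $\mathcal S$ returns $x\in B$ and $p\in P$ with*

$$\lambda(x)\le c(1+t)(1+\delta)^2\Lambda(p).$$

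*Proof.* Initially $\phi(s)=\delta$. By Lemma 2 with $b=\tau_kf(x^k)$, every step preserves $s>0$ and $\phi(s)\le\delta$. The final slack vector is positive and $M/\delta\le\delta K$, so

$$\sum_k\tau_kf(x^k)\ \le\ (M/\delta+K)\,e\ \le\ (1+\delta)K\,e. \tag{3}$$

Let $v=\max_k(p^k)^Tf(x^k)$. Lemma 1 gives $1/\tau_k=(e^Tq^k)\,(p^k)^Tf(x^k)\le(1+\delta)v$, and hence

$$\sum_k\tau_k\ \ge\ \frac{K}{(1+\delta)v}. \tag{4}$$

By convexity, $x\in B$ and $f(x)\le\sum_k\tau_kf(x^k)\big/\sum_k\tau_k$. Dividing (3) by (4) yields $\lambda(x)\le(1+\delta)^2v$. The maximum $v$ is attained at the returned vector $p$, so the guarantee of the block solver gives $v\le c(1+t)\Lambda(p)$. ∎

**THEOREM 4** *Let $0\le t<\varepsilon\le1$ and $c\ge1$. With $\delta=(\varepsilon-t)/5$, algorithm $\mathcal S$ solves both $(P_{\varepsilon,c})$ and $(D_{\varepsilon,c})$ using $\lceil25M/(\varepsilon-t)^2\rceil$ calls to $ABS(p,t,c)$.*

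*Proof.* The number of calls is $K$. Since $(2+\delta)(1+t)\le5$, we have

$$(1+t)(1+\delta)^2=1+t+\delta(2+\delta)(1+t)\le1+t+5\delta=1+\varepsilon.$$

Theorem 3 now gives $\lambda(x)\le c(1+\varepsilon)\Lambda(p)$. By (1),

$$\lambda(x)\le c(1+\varepsilon)\lambda^*\qquad\text{and}\qquad\Lambda(p)\ge\frac{\lambda^*}{c(1+\varepsilon)}\ge\frac{(1-\varepsilon)\lambda^*}{c}.\qquad∎$$

A ratio close to one can be absorbed into the tolerance.

**COROLLARY 5** *Let $\varepsilon\in(0,1]$, $c\le1+\varepsilon/4$ and $t\le\varepsilon/4$. Then $(P_\varepsilon)$ and $(D_\varepsilon)$ can be solved with $O(M\varepsilon^{-2})$ calls to $ABS(p,t,c)$.*

*Proof.* As $c(1+t)\le1+9\varepsilon/16$, the solver is an $ABS(p,9\varepsilon/16,1)$. Apply Theorem 4. ∎

**Remark:** Besides the call to the solver, a step needs one evaluation of $f$, an update of the running sum $\sum_k\tau_kx^k$, and $O(M)$ arithmetic operations and comparisons. No equation is solved numerically. The corresponding overhead in [8, 14] is $O(M\ln\ln(M\varepsilon^{-1}))$ operations.

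## 4. Application to weaker block solvers

It remains to compare Theorem 4 with the statements of [14]. The parameters used there are

$$\varepsilon_1=\frac{8\varepsilon}{7-\varepsilon},\qquad \varepsilon_2=\frac{8\varepsilon}{(7+8r)-(1-8r)\varepsilon}\quad\text{for }r\in(0,1/8),$$

$$\varepsilon_3=\frac{43-\sqrt{1849-1176\varepsilon}}{12},\qquad \varepsilon_4=\frac{(1-h)-\sqrt{(1-h)^2-4h\varepsilon}}{2h}.$$

In $\varepsilon_4$, the number $h$ depends on a constant $r\in(0,1)$. It equals $\frac{2r(1-r)}{3(1+r)^2}$ if $r\ge3/4$, and $\frac{6(1-r)}{7(6-r)}$ otherwise.

**COROLLARY 6** *Let $\varepsilon\in(0,1]$ and $c\ge1$, and let $t$ be any of $\varepsilon_1/10$, $\varepsilon_2/10$, $\varepsilon_3/6$, $\varepsilon_4/6$. Then $(P_{\varepsilon,c})$ and $(D_{\varepsilon,c})$ are solved with at most $\lceil100M\varepsilon^{-2}\rceil$ calls to $ABS(p,t,c)$.*

*Proof.* By Theorem 4 it suffices to check that $t\le\varepsilon/2$. The denominator of $\varepsilon_2$ is $7-\varepsilon+8r(1+\varepsilon)$, so $\varepsilon_2\le\varepsilon_1\le4\varepsilon/3$. Next,

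$$\varepsilon_3=\frac{98\varepsilon}{43+\sqrt{1849-1176\varepsilon}}\le\frac{98\varepsilon}{68}\le\frac{3\varepsilon}2.$$

Finally, $0<h\le1/7$. For $r\ge3/4$ this follows from $4r\le(1+r)^2$, which gives $h\le(1-r)/6$. For $r<3/4$ it follows from $6(1-r)\le6-r$. Hence $(1-h)^2-4h\varepsilon\ge8/49$, and

$$\varepsilon_4=\frac{2\varepsilon}{(1-h)+\sqrt{(1-h)^2-4h\varepsilon}}\le\frac{7\varepsilon}3.$$

The four tolerances are therefore at most $2\varepsilon/15$, $2\varepsilon/15$, $\varepsilon/4$ and $7\varepsilon/18$. ∎

With logarithms in $O$-terms read as being at least one, $O(M\varepsilon^{-2})$ lies within every bound in the table of Section 1. Thus $\mathcal S$ achieves the guarantees of all four algorithms of [14].

The two results of [14] for small $c$ follow from Corollary 5. Corollary 9 of [14] assumes $c\le1+\varepsilon/8$ and $t=\varepsilon_1/10$. Corollary 17 of [14] assumes $t=\varepsilon_3/6$ and $c\le1/k_\varepsilon$, where

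$$k_\varepsilon=\frac{55+\sqrt{1849-1176\varepsilon}}{98}=1-\frac{6\varepsilon_3}{49}\ge1-\frac\varepsilon5.$$

In both cases $c\le1+\varepsilon/4$ and $t\le\varepsilon/4$.

## 5. Conclusion and open problem

A single barrier inequality solves the packing problem and its dual for every tolerance $t<\varepsilon\le1$. The number of coordination steps is $O(M(\varepsilon-t)^{-2})$, whatever the ratio $c$.

No tolerance $t>\varepsilon$ can work for algorithms that output a convex combination of block solutions, as $\mathcal S$ and the algorithms of [8, 14] do. To see this, take $M=1$, $B=[1,c(1+t)]$ and $f(x)=x$. Then $\lambda^*=1$, and the solver may always answer $c(1+t)$. The same example shows that a ratio below $c$, which is conjectured to be attainable in [14], is out of reach for such algorithms.

We have counted calls to a solver for the whole set $B$. When $B$ is a product of $L$ blocks and $f$ is a sum over the blocks, the algorithms of [3, 10] count calls to individual blocks and need a number that is nearly linear in $L+M$. A direct use of $\mathcal S$ needs $O(LM\varepsilon^{-2})$ such calls. We leave open whether barrier prices can achieve $O((L+M)\varepsilon^{-2})$.
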